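# Almost goodness-of-fit tests for arbitrary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a class $\mathcal G$ of distributions, an almost goodness-of-fit test seeks evidence that the distance $D(F)=\inf_{G\in\mathcal G}\|F-G\|_p$ is below a margin. Available tests require a regular parametric model and are justified only asymptotically. We show that no regularity of the model is needed. We construct a bootstrap upper confidence bound for $D(F)$ that is valid in finite samples for every model, fitting algorithm, dimension and $p\in[1,\infty]$. For $1<p<\infty$ its coverage tends exactly to the nominal level at every non-degenerate $F$ outside the model, even if the best approximation is not unique or does not exist. It is also efficient wherever $D$ is differentiable. Exactness of this kind is impossible for $p=1$, for $p=\infty$, and for lower confidence bounds. On the line, a second construction gives finite-sample validity together with efficiency at almost every $F$, for every model and every $p$, including the Kolmogorov distance.

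*Keywords:* Bayesian bootstrap; Equivalence test; Finite-sample validity; Mixtures; Model validation; Non-regular inference.

## 1. Introduction and motivation

A classical goodness-of-fit test can only provide evidence against a model. To obtain evidence in its favour, closeness to the model has to be the alternative hypothesis (Munk and Czado, 1998; Romano, 2005; Baringhaus and Henze, 2017). Baíllo and Cárcamo (2024) call this an *almost goodness-of-fit* (AGoF) test. They use the $\mathrm L^p$-distance between the population distribution function $F$ and a representative $G(\theta_F)$ of a parametric family. They prove bootstrap consistency and report the smallest margin that can be certified as a measure of the distance to the model.

Their theory requires a unique $\theta_F$, a smooth parametrization and an asymptotically linear estimator. These conditions can fail for the mixtures in their data examples. Redundant components make the information matrix singular. If $F$ is symmetric and its best fit is not, then the mirror image of that fit is equally good. The fitting algorithm may also stop at a local optimum. Moreover, the guarantee is pointwise in $F$, and in their simulations the level is exceeded in small samples. Pointwise guarantees are the norm in this area; see Liu and Gandy (2026), who treat a single nominal distribution.

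In this paper we study the problem
$$
H_0: D(F)\ge\epsilon\quad\text{vs}\quad H_1: D(F)<\epsilon,\qquad D(F)=\inf_{G\in\mathcal G}\|F-G\|_p, \tag{1}
$$
where $\mathcal G$ is an arbitrary class of distributions on $\mathbb R^d$. It is the problem above when the representative is chosen by minimum distance. The functional $D$ is Lipschitz, but in general it is neither convex nor differentiable. At its corners the ordinary bootstrap is inconsistent (Fang and Santos, 2019).

Our main finding is that the accuracy with which a model can be validated depends on the smoothness of the *norm*, and not on that of the *model*. For $1<p<\infty$, one test is valid in finite samples, asymptotically exact and efficient, whatever $\mathcal G$ is. For $p\in\{1,\infty\}$ exactness everywhere is impossible. Even then, on the line, validity and efficiency can be combined at every point where $D$ is differentiable. This last result holds for every Lipschitz functional of the distribution function. Results combining finite-sample validity with efficiency were known for particular functionals, notably the mean (Romano and Wolf, 2000; Ming et al., 2026).

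Several ingredients come from earlier work.

- Evaluating past fits on new data is the prequential principle of Dawid (1984). Luedtke and van der Laan (2016, 2018) used it for non-regular optimal values, and theirs is the closest work to Theorem 2. They need the regret of the fitted rule to be negligible, which they derive from margin conditions or from the structure of a maximum of correlations. Here we prove it for every model.
- The proof of that fact builds on the directional differentiability of distance functions and optimal values (Zajíček, 1983; Shapiro, 1991).
- We combine stages by the inverse normal rule of Lehmacher and Wassmer (1999).
- Zhao, Small and Bhattacharya (2019) noted that percentile bounds remain valid for a supremum of regular functionals.
- The finite-sample step rests on the conjecture of Gaffke (2005), proved by Vlassis and Thomas (2026).
- Our impossibility results are in the spirit of Hirano and Porter (2012).

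Section 2 defines the test and states its finite-sample properties. Section 3 deals with exactness, optimality and the non-smooth norms. Section 4 is a discussion, and all proofs are in the Appendix.

## 2. Almost goodness of fit without model assumptions

### 2.1 The proximity measure and the model

Let $X_1,\dots,X_n$ be a sample from $F$ on $\mathbb R^d$, with $n\ge16$. Let $\mathbb F_k$ be the empirical distribution of the first $k$ observations. We fix $\alpha\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(\alpha)$.

We identify a distribution $P$ with the function
$$(u,z)\mapsto P\{x:\langle u,x\rangle\le z\},\qquad (u,z)\in S^{d-1}\times\mathbb R .$$
Let $\mu$ be the product of the uniform distribution on the sphere and Lebesgue measure. We write $\|\cdot\|$ for the norm of $\mathrm L^p(\mu)$, or the supremum norm if $p=\infty$. For $d=1$ this gives the usual $\mathrm L^p$-distance between distribution functions. For $d>1$ it gives a multivariate version, which is the sliced Wasserstein distance when $p=1$. Point masses satisfy $\|\delta_x-\delta_y\|\le|x-y|^{1/p}$, where the right side is read as $1$ if $p=\infty$.

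All distributions considered are at finite distance from $\delta_0$. The model $\mathcal G$ is any non-empty set of them. For measurability we take it separable, which is automatic if $p<\infty$. Formula (1) defines $D$ on arbitrary functions, and $D$ is 1-Lipschitz.

When $p<\infty$, a tiny mass placed far away can change $D(F)$ arbitrarily, so some allowance for the tails is unavoidable (Bahadur and Savage, 1956). Fix $M\ge1$. Let $X^M$ be the projection of $X$ on the ball of radius $M$, and let $F^M$ be its law. Put
$$
R=(2M)^{1/p},\qquad \tau(F)=\|F-F^M\|\le \mathrm E|X|^3/M^2 .
$$
Thus $\tau(F)=0$ if the data lie in that ball. For $p=\infty$ we take $M=\infty$, $R=1$ and $\tau=0$.

### 2.2 The test

Given a block of $m$ projected observations $Y_1,\dots,Y_m$, let $\mathbb F^*=\sum_iV_i\delta_{Y_i}$, with $(V_1,\dots,V_m)$ uniform on the simplex. This is the Bayesian bootstrap of Rubin (1981). Let $W$ be an independent $\mathrm{Beta}(1,m)$ variable. For a functional $\Psi$, define
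$$
q_\Psi(\epsilon)=\mathrm P^*\{\Psi(\mathbb F^*)+RW\ge\epsilon\}, \tag{2}
$$
where $\mathrm P^*$ is probability given the data.

Choose an integer $B$ with $1\le B\le\log\log n$, and put $n_b=\lfloor 2^{b-B}n\rfloor$ for $b=0,\dots,B$. For $b\ge1$, block $b$ consists of observations $n_{b-1}+1,\dots,n_b$. It has size $m_b=n_b-n_{b-1}$ and weight $w_b=m_b/(n-n_0)$.

Let $\hat G_b\in\mathcal G$ be any fit computed from the first $n_{b-1}$ observations. Let $q_b$ be (2) for block $b$ and $\Psi=\|\cdot-\hat G_b\|$. Set
$$
Z(\epsilon)=\sum_{b=1}^B\sqrt{w_b}\,\Phi^{-1}(q_b(\epsilon)),\qquad 
\epsilon^*_n=\inf\{\epsilon\ge0: Z(\epsilon)\le z_\alpha\}. \tag{3}
$$
The sum is taken to be $+\infty$ if one of its terms is. The function $Z$ is non-increasing. We reject $H_0$ when $\epsilon_n^*$, increased by a known upper bound for $\tau(F)$, is smaller than $\epsilon$.

### 2.3 Finite-sample validity

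Validity requires nothing of the fits. For power, they should nearly minimize the distance.

**Assumption 1:** We have $p<\infty$, $\mathrm E|X|^3\le K$ and $M=n^{1/3}$. With $k=n_{b-1}$, each fit satisfies $\|\mathbb F_k-\hat G_b\|\le D(\mathbb F_k)+1/k$.

Such fits always exist. Under Assumption 1 the allowance $\tau(F)\le Kn^{-2/3}$ is negligible on the scale $n^{-1/2}$.

**Theorem 1.** *Let $\mathcal G$, $d$ and $p\in[1,\infty]$ be arbitrary.*

*(a) For every $F$, every $n$ and every fitting algorithm,*
$$\mathrm P_F\{D(F)\le\epsilon_n^*+\tau(F)\}\ge1-\alpha .$$

*(b) Under Assumption 1, $\mathrm E(\epsilon_n^*-D(F))_+\le C\,2^{B/2}n^{-1/2}$, where $C$ depends only on $p$, $K$ and $\alpha$.*

Hence the test has level $\alpha$ for every margin, however small. The constant in (b) depends on neither the model nor the dimension.

## 3. Asymptotic behaviour and optimality

### 3.1 Exactness for $1<p<\infty$

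Let $1<p<\infty$ and $D(F)>0$. For $G\in\mathcal G$, the gradient of the norm at $F-G$ is
$$
\ell_G(y)=\|F-G\|^{1-p}\int y\,|F-G|^{p-1}\operatorname{sgn}(F-G)\,\mathrm d\mu .
$$
Call a sequence $G_k\in\mathcal G$ *minimizing* if $\|F-G_k\|\to D(F)$. Let $\mathcal L_F$ be the set of weak limits of $\ell_{G_k}$ along minimizing sequences. It is a non-empty, weakly compact subset of the dual unit ball. For $\ell$ in that ball, put
$$f_\ell(x)=\ell(\delta_x-F),\qquad \sigma^2(\ell)=\mathrm Ef_\ell(X)^2 .$$

We call $F$ *non-degenerate* if $\sigma(\ell)>0$ for all $\ell\in\mathcal L_F$. We call it *regular* if all the $f_\ell$, $\ell\in\mathcal L_F$, coincide in $\mathrm L^2(F)$. In that case we write $f_F$ for this function and $\sigma_F^2$ for its variance.

These notions are easy to check when $d=1$. A minimizing sequence is tight. If it converges weakly to $G$, the corresponding limit $\ell$ has density $D(F)^{1-p}|F-G|^{p-1}\operatorname{sgn}(F-G)$, and this density is $-f_\ell'$. Two consequences follow.

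- Every $F$ with support $\mathbb R$ that lies outside the weak closure of $\mathcal G$ is non-degenerate.
- $F$ is regular whenever all minimizing sequences have the same weak limit, however badly the parameters are identified.

**Theorem 2.** *Let $1<p<\infty$, let $\mathcal G$ be arbitrary, and let Assumption 1 hold. Suppose that $D(F)>0$ and that $F$ is non-degenerate.*

*(a) There are random variables $s_n$, lying in a fixed compact subset of $(0,\infty)$ with probability tending to one, such that*
$$
\sqrt n\,(\epsilon_n^*-D(F))/s_n\to_{\rm w}N(z_{1-\alpha},1). \tag{4}
$$
*In particular, $\mathrm P_F\{D(F)\le\epsilon_n^*\}\to1-\alpha$.*

*(b) If $F$ is regular and $B\to\infty$, then*
$$
\sqrt n\,(\epsilon_n^*-D(F))=\frac1{\sqrt n}\sum_{i=1}^nf_F(X_i)+z_{1-\alpha}\sigma_F+o_{\rm P}(1). \tag{5}
$$

Part (a) allows infinitely many best approximations, or none. Part (b) is the expansion of the Wald bound for a regular parametric model fitted by minimum distance on the whole sample.

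### 3.2 Limits on all procedures

Take $h\in\mathrm L^2(F)$ with mean zero. Let $h_n$ be $h$ truncated at $\pm n^{1/4}$ and recentred, and let $F_{h,n}=(1+h_n/\sqrt n)F$. Write $D'(h)$ for the one-sided derivative of $D$ at $F$ in the direction $\mathrm E[h(X)(\delta_X-F)]$. When it exists, $\sqrt n(D(F_{h,n})-D(F))\to D'(h)$.

A sequence of possibly randomized bounds $U_n$ is *locally valid* at $F$ if, for all $h$,
$$\liminf_n\mathrm P_{F_{h,n}}\{D(F_{h,n})\le U_n\}\ge1-\alpha .$$
Its power to certify a margin $y/\sqrt n$ above the true distance is
$$\pi_n(y)=\mathrm P_F\{U_n\le D(F)+y/\sqrt n\}.$$

**Theorem 3.** *Let $U_n$ be locally valid at $F$.*

*(a) Suppose that $D'(h)=\min_{f\in\mathcal I}\mathrm E[fh]$ for all $h$, where $\mathcal I\subset\mathrm L^2(F)$ is a compact set of centred functions. Suppose that the convex hull of $\mathcal I$ is at distance $\sigma_*>0$ from the origin. Then*
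$$\limsup_n\pi_n(y)\le\Phi(z_\alpha+y/\sigma_*),\qquad y>0 .$$

*(b) Suppose in addition that $\mathcal I$ contains two linearly independent functions, and that $\pi_n(y)$ converges to this bound for some $y>0$. Then for every $t>0$ there is an $h$ such that*
$$\liminf_n\mathrm P_{F_{h,n}}\{U_n>D(F_{h,n})+t/\sqrt n\}\ge1-\alpha .$$

*(c) If $D'(h)>0$ and $D'(-h)>0$ for some bounded $h$, then $\limsup_n\pi_n(y)\le\alpha+Cy^2$ for $0<y\le1$.*

For $1<p<\infty$, Lemma A.2 shows that the formula for $D'$ in (a) holds with $\mathcal I=\{f_\ell:\ell\in\mathcal L_F\}$. At regular points $\sigma_*=\sigma_F$, so (5) attains the bound for all $y>0$ at once. At points with two linearly independent gradients, (b) shows that no procedure with uniform accuracy $O(n^{-1/2})$ can attain it. Part (c) shows that Theorem 2(a) is sharp in two directions.

**Corollary 1.** *Let $d=1$.*

*(a) For $p=1$ and for $p=\infty$, there are a one-point model and an $F$ with a positive density at which no locally valid upper bound satisfies (4).*

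*(b) For $1<p<\infty$, suppose that two of the $f_\ell$, $\ell\in\mathcal L_F$, are linearly independent. Then no locally valid lower bound $L_n$ satisfies (4) with $D(F)-L_n$ in place of $\epsilon_n^*-D(F)$.*

Thus, for an irregular model, closeness can be certified with exact calibration while lack of fit cannot.

### 3.3 The Kolmogorov and Wasserstein distances

In this subsection $d=1$ and distributions are identified with their distribution functions. Either $p=\infty$, or the data are known to lie in $[-M,M]$.

A best uniform approximation usually has several extremal points. Then $\|\cdot-G\|$ has a corner at $F$ even if $D$ is smooth there, and a single fit is not enough for efficiency. We replace it by a convex majorant of $D$, built from a pilot sample whose size is chosen from the data.

For $1\le j\le\log\log n$, let $k_j=\lfloor2^{-j}n\rfloor$. Let $\mathcal V_j$ be the set of continuous functions $g$ on $[0,1]$ that vanish at $0$ and $1$, are linear between consecutive multiples of $4^{-j}$, and satisfy $|g|\le j$. It is a finite-dimensional cube. Put
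$$H_{j,g}=\mathbb F_{k_j}+k_j^{-1/2}\,g\circ\mathbb F_{k_j}.$$
Let $a_j$ be the least-squares affine approximation to $g\mapsto D(H_{j,g})$ on $\mathcal V_j$, and let $\eta_j$ be its largest absolute error. Define
$$
\Psi_j(P)=\min_{g\in\mathcal V_j}\{a_j(g)+\eta_j+\|P-H_{j,g}\|\}.
$$
Let $\hat\jmath$ be the largest $j$ with $\eta_j\le2^{-j}k_j^{-1/2}$, or $\hat\jmath=1$ if there is none. Compute (2) with $\Psi=\Psi_{\hat\jmath}$ from the last $n-k_{\hat\jmath}$ observations, and put
$$\epsilon_n^\circ=\inf\{\epsilon:q_\Psi(\epsilon)\le\alpha\}.$$

We say that $D$ is *differentiable* at a continuous $F$ if the limit
$$\lambda(g)=\lim_{t\to0}t^{-1}\{D(F+t\,g\circ F)-D(F)\}$$
exists and is linear in $g$, for all continuous $g$ vanishing at $0$ and $1$. Since $D$ is Lipschitz, $\lambda$ is then a finite signed measure on $(0,1)$. We put
$$f_F(x)=\int(1_{\{F(x)\le u\}}-u)\,\mathrm d\lambda(u),\qquad \sigma_F^2=\mathrm Ef_F(X)^2 .$$
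Then $D'(h)=\mathrm E[f_Fh]$, so Theorem 3(a) applies with $\sigma_*=\sigma_F$ whenever $\sigma_F>0$.

**Theorem 4.** *In this setting, for every model and every $p\in[1,\infty]$:*

*(a) $\mathrm P_F\{D(F)\le\epsilon_n^\circ\}\ge1-\alpha$ for all $F$ and $n$.*

*(b) $\mathrm E(\epsilon_n^\circ-D(F))_+\le Cn^{-1/2}$, where $C$ depends only on $\alpha$ and $R$.*

*(c) $\epsilon_n^\circ$ satisfies (5) at every continuous $F$ at which $D$ is differentiable.*

*The same is true with $D$ replaced by any measurable functional that is 1-Lipschitz for $\|\cdot\|$.*

The exceptional distributions are rare for every model. The next statement is a version of the infinite-dimensional Rademacher theorem (Mankiewicz, 1973; Aronszajn, 1976).

**Proposition 1.** *Let $F_0$ be continuous, and let $c_i>0$ satisfy $\pi\sum_i ic_i<1$. Put $F_v=F_0+\sum_iv_ic_i\sin(\pi iF_0)$, where the $v_i$ are independent and uniform on $[-1,1]$. Fix any model. For almost every $v$:*

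*(a) in the setting of Theorem 4, $D$ is differentiable at $F_v$;*

*(b) if $1<p<\infty$ and $F_0$ has a third moment, then either $D(F_v)=0$ or $F_v$ is regular.*

### 3.4 Practical implementation

The bound (3) needs only $B$ fits of the model, and none inside the resampling loop.

**Step 1.** For each $b$, fit $\hat G_b$ to the observations preceding block $b$.

**Step 2.** Simulate $N$ copies of $\|\mathbb F^*-\hat G_b\|+RW$ from block $b$.

**Step 3.** Replace $q_b(\epsilon)$ by $(N_b(\epsilon)+\upsilon_b)/(N+1)$. Here $N_b(\epsilon)$ counts the copies that are at least $\epsilon$, and $\upsilon_b$ is an independent uniform variable on $(0,1)$.

**Step 4.** Solve (3) by bisection.

The Monte Carlo step preserves Theorem 1(a). Indeed, the quantity in Step 3 is stochastically increasing in $q_b(\epsilon)$, and it is uniform when $q_b(\epsilon)$ is uniform.

## 4. Discussion

A model can be validated with a finite-sample guarantee, and without first-order loss of power, even if it is unidentifiable, singular or infinite-dimensional. For $1<p<\infty$ the procedure is simple, applies in any dimension, and remains valid when the optimizer fails.

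The results have some limitations. Our target is the distance to the model, which can be smaller than the distance to a prescribed representative such as the maximum likelihood projection. At irregular points we prove exactness but claim no optimality. The construction in Section 3.3 establishes what is attainable, but it requires a global optimization over a large cube. Finding a fast version of it, and studying both bounds numerically, remain to be done.

## Appendix (Proofs of the mathematical results)

We use the following theorem, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). See also Ming et al. (2026) and Zhu and Duchi (2026).

**Theorem A.1.** *Let $Z_1,\dots,Z_m$ be independent non-negative variables with means at most 1. Let $(W_0,\dots,W_m)$ be uniform on the simplex and independent of them. Then $Q=\mathrm P\{\sum_{i=1}^mW_iZ_i\le1\mid Z_1,\dots,Z_m\}$ satisfies $\mathrm P\{Q\le a\}\le a$ for all $a\in[0,1]$.*

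We also use three standard facts.

First, if $p<\infty$ and $\mathrm E|X|^3\le K$, then for all real $a_i$,
$$
\mathrm E\Big\|\sum_ia_i(\delta_{X_i}-F)\Big\|^2\le C(p,K)\sum_ia_i^2 . \tag{6}
$$
For $p\le2$ this follows from Minkowski's integral inequality and the bound $F(1-F)\le\min(1,K|z|^{-3})$. For $p>2$ it is the type 2 inequality. For $d=1$ and the supremum norm, (6) holds with an absolute constant, by symmetrization and Lévy's inequality. Since $\mathrm E\sum_iV_i^2\le2/m$, we get $\mathrm E\|\mathbb F^*-F^M\|^2\le C/m$.

Second, a centred $\mathrm L^p$-valued variable $Y$, $p<\infty$, satisfies the central limit theorem if $\mathrm E\|Y\|^2<\infty$ and $\int(\mathrm EY^2)^{p/2}\mathrm d\mu<\infty$ (Ledoux and Talagrand, 1991, Ch. 10). Hence $\sqrt k(\mathbb F_k-F)$ is tight in $\mathrm L^p$ when $\mathrm E|X|^3<\infty$.

Third, for $1<p<\infty$ the modulus of smoothness of $\mathrm L^p$ has power type $r=\min(p,2)$. So, if $D(F)>0$, then uniformly in $G\in\mathcal G$ and $y\in\mathrm L^p$,
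$$
0\le\|F-G+y\|-\|F-G\|-\ell_G(y)\le C\|y\|^r . \tag{7}
$$

Let $\mathcal N$ be the dual unit ball if $p<\infty$. If $p=\infty$, let it be the set of finitely supported signed measures of total variation at most 1. In both cases $\mathcal N$ is convex and $\|y\|=\sup_{\ell\in\mathcal N}\ell(y)$. Call $\Psi$ *admissible* if it is a supremum of functions $P\mapsto c+\ell(P-\delta_0)$ with $\ell\in\mathcal N$. The functional $\|\cdot-G\|$ is admissible.

**Lemma A.1.** *Let $\Psi$ be admissible and non-random. If $\epsilon<\Psi(F^M)$, then $\mathrm P\{q_\Psi(\epsilon)\le a\}\le a$ for all $a\in[0,1]$.*

*Proof.* Choose an affine function $c+\ell(\cdot-\delta_0)\le\Psi$ that exceeds $\epsilon$ at $F^M$. Put $f(x)=c+\ell(\delta_x-\delta_0)$, and let $f_+$ be its supremum on the ball of radius $M$. Then $\mathrm Ef(Y_1)>\epsilon$, and the oscillation of $f$ on the ball is at most $R$.

Apply Theorem A.1 to $Z_i=(f_+-f(Y_i))/(f_+-\epsilon)$, with $W_0=W$ and $W_i=(1-W)V_i$. The event $\sum_iW_iZ_i\le1$ is
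$$
Wf_++(1-W)\sum_iV_if(Y_i)\ge\epsilon .
$$
The left side is at most $\sum_iV_if(Y_i)+RW\le\Psi(\mathbb F^*)+RW$. Hence $q_\Psi(\epsilon)\ge Q$. $\square$

Below we write $D=D(F)$, $e(G)=\|F-G\|-D$ and $e_b=e(\hat G_b)$. We also put $D_b^*=\|\mathbb F^*-\hat G_b\|+RW$ for block $b$. Note that
$$n_{b-1}\le m_b\le n_{b-1}+1,\qquad m_b\ge cn/\log n,\qquad \sum_b\sqrt{w_b}\le C .$$

*Proof of Theorem 1.* (a) Fix $\epsilon<D(F^M)$. Then $\epsilon<\|F^M-\hat G_b\|$ for every $b$. By Lemma A.1, given the earlier observations, $\Phi^{-1}(q_b(\epsilon))$ is stochastically at least a standard normal variable. Replace these variables by independent standard normal ones, starting from the last. No replacement decreases the probability that the sum is at most $z_\alpha$. Since $\sum_bw_b=1$, we get $\mathrm P\{Z(\epsilon)\le z_\alpha\}\le\alpha$.

Letting $\epsilon\uparrow D(F^M)$ gives $\mathrm P\{\epsilon_n^*<D(F^M)\}\le\alpha$. Finally, $D(F)\le D(F^M)+\tau(F)$.

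(b) If $q_b(\epsilon)\le\alpha$ for all $b$, then $Z(\epsilon)\le z_\alpha\sum_b\sqrt{w_b}\le z_\alpha$. Markov's inequality therefore gives
$$(\epsilon_n^*-D)_+\le\alpha^{-1}\sum_b\mathrm E^*(D_b^*-D)_+ .$$
With $k=n_{b-1}$ we have $e_b\le2\|\mathbb F_k-F\|+1/k$, and
$$D_b^*-D\le e_b+\|\mathbb F^*-F^M\|+\tau(F)+RW .$$
By (6) and $R\le2n^{1/3}$, the right side has expectation at most $Cm_b^{-1/2}$. Sum over $b$. $\square$

The next lemma is the reason why no condition on the model is needed.

**Lemma A.2.** *Let $1<p<\infty$, $\mathrm E|X|^3<\infty$ and $D>0$.*

*(i) For a compact $\mathcal K\subset\mathrm L^p$ and $\eta>0$ there is a $\delta>0$ with the following property. If $e(G)\le\delta$, then some $\ell\in\mathcal L_F$ satisfies*
$$\sup_{y\in\mathcal K}|\ell_G(y)-\ell(y)|\le\eta,\qquad \|f_{\ell_G}-f_\ell\|_{\mathrm L^2(F)}\le\eta .$$

*(ii) For each $y\in\mathrm L^p$, $t^{-1}\{D(F+ty)-D\}\to\min_{\ell\in\mathcal L_F}\ell(y)$ as $t\downarrow0$.*

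*(iii) If $\hat G\in\mathcal G$ satisfies $\|\mathbb F_k-\hat G\|\le D(\mathbb F_k)+1/k$, then $k\,\mathrm Ee(\hat G)^2\le C$ and $\sqrt k\,\mathrm Ee(\hat G)\to0$.*

*Proof.* If (i) failed, it would fail along a minimizing sequence $G_k$. A subsequence of $\ell_{G_k}$ converges weakly to some $\ell\in\mathcal L_F$. Weak convergence of a bounded sequence is uniform on compact sets. Also $f_{\ell_{G_k}}\to f_\ell$ pointwise, dominated by $\|\delta_x-F\|\le C(1+|x|)$, and hence in $\mathrm L^2(F)$. This is a contradiction.

Applying the upper bound in (7) along minimizing sequences gives
$$
D(F+y)\le D+\ell(y)+C\|y\|^r\qquad\text{for every }\ell\in\mathcal L_F . \tag{8}
$$
Conversely, suppose that $\|F+y-G\|\le D(F+y)+\eta$. Then $e(G)\le2\|y\|+\eta$, and the lower bound in (7) gives
$$
D(F+y)+\eta\ge D+e(G)+\ell_G(y). \tag{9}
$$
Part (ii) follows from (i), (8) and (9), applied to $ty$ with $\eta=t^2$.

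For (iii), take $y=\mathbb F_k-F$ and $\eta=1/k$. The bound $e(\hat G)\le2\|y\|+1/k$ and (6) give the first claim, and they show that $e(\hat G)\to0$ in probability. By (8) and (9),
$$
\sqrt k\,e(\hat G)\le k^{-1/2}+C\sqrt k\|y\|^r+\min_{\ell\in\mathcal L_F}(\ell-\ell_{\hat G})(\sqrt k\,y).
$$
The second term tends to zero in probability because $r>1$. With probability as close to 1 as we wish, $\sqrt k\,y$ lies in a fixed compact set. So the third term is at most $o_{\rm P}(1)$, by (i). Uniform integrability completes the proof. $\square$

*Proof of Theorem 2.* Since $n\mathrm P\{|X|^3>n\}\to0$, no observation is changed by the projection, with probability tending to one. We may therefore work with the $X_i$ themselves.

Let $\sigma_b=\sigma(\ell_{\hat G_b})$, which is bounded above. Let $2\sigma_0=\min_{\mathcal L_F}\sigma(\ell)$, which is positive by compactness. Lemma A.2(iii) gives $\mathrm E\sum_be_b\to0$. By Lemma A.2(i), $\min_b\sigma_b\ge\sigma_0$ with probability tending to one.

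*One block.* Condition on the observations preceding block $b$, and suppose that $\sigma_b\ge\sigma_0$. Write $m=m_b$ and $f=f_{\ell_{\hat G_b}}$. Let $\bar f$ and $\hat\sigma^2$ be the mean and variance of $f(X_i)$ over the block, and put $\xi_b=\sqrt m\,\bar f$. Since $\mathrm E|f(X)|^3\le C$, all constants below are free of the past and of $b$.

Write $V_i=E_i/(m\bar E)$ with independent standard exponential $E_i$, and let
$$S=m^{-1/2}\sum_i(E_i-1)(f(X_i)-\bar f).$$
Then $\sqrt m\sum_iV_if(X_i)=\xi_b+S/\bar E$. By (7),
$$
\sqrt m\,(D_b^*-D-e_b)=\xi_b+S+\rho,
$$
where
$$
|\rho|\le C\sqrt m\|\mathbb F^*-F\|^r+\sqrt m\,RW+|S|\,|1/\bar E-1| .
$$
The first two terms have expectations $O(m^{(1-r)/2})$ and $O(n^{1/3}m^{-1/2})$. The third has expectation $O(m^{-1/2})$ on the event $\{\bar E\ge1/2\}$, whose complement has probability at most $4/m$. Moreover, $\mathrm E|\hat\sigma^2-\sigma_b^2|\le Cm^{-1/3}$, by the von Bahr–Esseen inequality with exponent $3/2$. Hence, for some $\gamma\in(0,1/7)$,
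$$
\mathrm P\{|\rho|>n^{-\gamma}\}+\mathrm P\{|\hat\sigma^2-\sigma_b^2|>n^{-\gamma}\}\le Cn^{-\gamma}.
$$
Given the data, the Berry–Esseen theorem bounds the Kolmogorov distance between the law of $S$ and $N(0,\hat\sigma^2)$ by $Cm^{-3/2}\hat\sigma^{-3}\sum_i|f(X_i)-\bar f|^3$. It follows that
$$
\kappa_b=\sup_x|\mathrm P^*\{S+\rho\ge x\}-\Phi(-x/\sigma_b)|
$$
has conditional expectation at most $Cn^{-\gamma}$. For every $y$,
$$
|q_b(D+y/\sqrt n)-\Phi(T_b(y))|\le\kappa_b,\qquad 
T_b(y)=\frac{\xi_b+\sqrt{m_b}\,e_b-y\sqrt{m_b/n}}{\sigma_b}.
$$

*All blocks.* By Markov's inequality and a union bound, $\max_b\kappa_b\le n^{-\gamma/2}$ with probability tending to one. The variables $\xi_b$ and $\sqrt{m_b}\,e_b$ have bounded second moments. So, uniformly over bounded $y$,
$$\max_bT_b(y)^2=O_{\rm P}(B)=o_{\rm P}(\log n).$$
The normal density is therefore at least $n^{-\gamma/4}$ within distance 1 of each $T_b(y)$, with probability tending to one. Consequently $\Phi^{-1}(q_b(D+y/\sqrt n))=T_b(y)+O_{\rm P}(n^{-\gamma/4})$, uniformly in $b$ and in bounded $y$.

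Lemma A.2(iii) gives $\mathrm E\sum_b\sqrt{w_bm_b}\,e_b\to0$. Thus, uniformly over bounded $y$,
$$
Z(D+y/\sqrt n)=N_n-y/s_n+o_{\rm P}(1),
$$
where
$$
N_n=\sum_b\sqrt{w_b}\,\frac{\xi_b}{\sigma_b},\qquad \frac1{s_n}=\sqrt{1-\frac{n_0}n}\,\sum_b\frac{w_b}{\sigma_b}.
$$

On $\{\sigma_b\ge\sigma_0\}$, the conditional law of $\xi_b/\sigma_b$ given the past is within $Cm_b^{-1/2}$ of $N(0,1)$ in Kolmogorov distance. Off that event, replace it by an independent standard normal variable. The backward replacement used for Theorem 1 then gives $N_n\to_{\rm w}N(0,1)$.

With probability tending to one, $s_n$ lies in a fixed compact subset of $(0,\infty)$. Since $Z$ is monotone,
$$\sqrt n(\epsilon_n^*-D)=s_n(N_n-z_\alpha)+o_{\rm P}(1).$$
This proves (a).

For (b), choose $\delta_n\to0$ such that $\mathrm P\{\max_be_b\le\delta_n\}\to1$. By Lemma A.2(i), on $\{e_b\le\delta_n\}$ the function $f_{\ell_{\hat G_b}}$ is within $o(1)$ of $f_F$ in $\mathrm L^2(F)$, uniformly in $b$. As $n_0/n\to0$, we get $s_n\to\sigma_F$ in probability. The events $\{e_b\le\delta_n\}$ are determined by the past, so orthogonality of martingale increments gives
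$$N_n=\sigma_F^{-1}(n-n_0)^{-1/2}\sum_{i>n_0}f_F(X_i)+o_{\rm P}(1).$$
This yields (5). $\square$

*Proof of Theorem 3.* Let $A_n=\{U_n\le D+y/\sqrt n\}$, and write $\mathrm P_h$ for probability under $F_{h,n}$. By local validity,
$$
\mathrm P_h(A_n)\le\alpha+o(1)\qquad\text{whenever }D'(h)>y . \tag{10}
$$

(a) Let $f_*$ be the element of least norm in the closed convex hull of $\mathcal I$. Then $\mathrm E[ff_*]\ge\sigma_*^2$ for all $f\in\mathcal I$. Put $h_*=yf_*/\sigma_*^2$. Then (10) applies to $ch_*$ for every $c>1$. The limiting total variation distance between $\mathrm P_{ch_*}$ and $\mathrm P_{h_*}$ vanishes as $c\downarrow1$. Hence $\mathrm P_{h_*}(A_n)\le\alpha+o(1)$.

Put $s=y/\sigma_*$ and $\Lambda_n=n^{-1/2}\sum_if_*(X_i)/\sigma_*$. The likelihood ratio $\mathcal R_n=\mathrm{dP}_{h_*}/\mathrm{dP}_F$ satisfies $\log\mathcal R_n=s\Lambda_n-s^2/2+o_{\rm P}(1)$. Let $A_n'=\{\mathcal R_n\le c_0\}$, where $\log c_0=sz_\alpha+s^2/2$. Then $\mathrm P_{h_*}(A_n')\to\alpha$ and $\mathrm P_F(A_n')\to\Phi(z_\alpha+s)$. As in the Neyman–Pearson lemma,
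$$
0\le\mathrm E_F\big[1_{A_n\triangle A_n'}|c_0-\mathcal R_n|\big]
=\mathrm E_F\big[(1_{A_n'}-1_{A_n})(c_0-\mathcal R_n)\big]
\le c_0\{\mathrm P_F(A_n')-\mathrm P_F(A_n)\}+o(1).
$$
This proves (a).

(b) Now the right side tends to zero. The limit law of $\mathcal R_n$ is continuous, so $\mathrm P_F(A_n\triangle A_n')\to0$. By contiguity and Le Cam's third lemma, for every $h$,
$$\mathrm P_h(A_n)\to\Phi\big(z_\alpha+(y-\mathrm E[f_*h])/\sigma_*\big).$$
Take $f\in\mathcal I$ not proportional to $f_*$, and choose $h$ with $\mathrm E[f_*h]=y$ and $\mathrm E[fh]=-t$. Then $D'(h)\le-t$ and $\mathrm P_h(A_n^c)\to1-\alpha$. For large $n$, the event $A_n^c$ implies $U_n>D(F_{h,n})+t/\sqrt n$.

(c) Let $t=2y/\min\{D'(h),D'(-h)\}$. By (10), $A_n$ has probability at most $\alpha+o(1)$ under the mixture $(\mathrm P_{th}+\mathrm P_{-th})/2$. With $v=t^2\mathrm Eh^2$, the $\chi^2$-divergence of this mixture from $\mathrm P_F$ is
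$$
\tfrac12\{(1+v/n)^n+(1-v/n)^n\}-1\le\cosh v-1\le Cy^4 .
$$
So their total variation distance is at most $Cy^2$. $\square$

*Proof of Corollary 1.* If $U_n$ satisfies (4), then $\liminf_n\pi_n(y)\ge\Phi(z_\alpha+cy)$ for some $c>0$. For small $y$ this contradicts the conclusion of Theorem 3(c). It remains to verify the hypothesis of that result.

(a) Let $\mathcal G=\{G\}$. For $p=1$, take $F\neq G$ with $F=G$ on an interval, and a bounded, centred $h\ne0$ supported in that interval. Then
$$D'(\pm h)=\int|\mathrm E[h(X)1_{\{X\le z\}}]|\,\mathrm dz>0 .$$
For $p=\infty$, take $F$ such that $|F-G|$ attains its maximum at two points $z_1<z_2$. Choose a bounded, centred $h$ with
$$\operatorname{sgn}(F-G)(z_i)\,\mathrm E[h(X)1_{\{X\le z_i\}}]=(-1)^i,\qquad i=1,2 .$$
Then $D'(\pm h)\ge1$.

(b) The proof of Theorem 3(c) applies to any functional, in particular to $-D$ with $U_n=-L_n$. Choose a bounded, centred $h$ with $\mathrm E[f_{\ell_1}h]<0<\mathrm E[f_{\ell_2}h]$. By Lemma A.2(ii), $-D'(\pm h)>0$. $\square$

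*Proof of Theorem 4.* (a) Write the norm in $\Psi_j$ as a supremum over $\mathcal N$. The cube is compact and the objective is affine in each argument, so the minimax theorem shows that $\Psi_j$ is admissible. Since $D$ is 1-Lipschitz and $|a_j(g)-D(H_{j,g})|\le\eta_j$,
$$
0\le\Psi_j(P)-D(P)\le2\eta_j+2\min_g\|P-H_{j,g}\| . \tag{11}
$$
The event $\{\hat\jmath=j\}$ and the functional $\Psi_j$ depend only on the first $k_j$ observations. Apply Lemma A.1 conditionally on them, and let $\epsilon\uparrow D$.

(b) We may write $\sqrt k(\mathbb F_k-F)=\mathbb U_k\circ F$, where $\mathbb U_k$ is a uniform empirical process. Let $v$ be a bounded function on $[0,1]$ vanishing at both ends, and let $\omega(v;\cdot)$ be its modulus of continuity. Clip the values of $v$ at the multiples of $4^{-j}$ to $[-j/2,j/2]$, and let $I_jv$ be their linear interpolant. Then $I_jv$ is $j4^j$-Lipschitz, so
$$
\|v\circ F-(I_jv)\circ\mathbb F_{k_j}\|_\infty\le\Gamma_j(v):=\omega(v;4^{-j})+(\|v\|_\infty-j/2)_++j4^j\|\mathbb F_{k_j}-F\|_\infty .
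$$

Let $N=n-k_j\ge k_j$ and $P=F+N^{-1/2}v\circ F$. In (11), take
$$g=-I_j\mathbb U_{k_j}+\sqrt{k_j/N}\,I_jv\in\mathcal V_j .$$
We have $\sqrt n\,\eta_{\hat\jmath}\le C2^{-\hat\jmath/2}$. This holds by definition if $\hat\jmath>1$, and by the Lipschitz property if $\hat\jmath=1$. Also $\|\cdot\|\le R\|\cdot\|_\infty$ on the functions involved. Hence, for $j=\hat\jmath$,
$$
\sqrt n\,\{\Psi_j(P)-D(P)\}\le C\{2^{-j/2}+2^{j/2}\Gamma_j(\mathbb U_{k_j})+\Gamma_j(v)\}. \tag{12}
$$

The local maximal inequality for the class of intervals gives
$$\mathrm E\,\omega(\mathbb U_k;\delta)\le C\big\{\sqrt{\delta\log(2/\delta)}+k^{-1/2}\log(2/\delta)\big\};$$
see Chernozhukov, Chetverikov and Kato (2014, Cor. 5.1). Together with the Dvoretzky–Kiefer–Wolfowitz inequality and $j\le\log\log n$, this yields $\mathrm E\Gamma_j(\mathbb U_{k_j})\le C\sqrt j\,2^{-j}$. Therefore
$$
\sum_{j\ge J}2^{j/2}\,\mathrm E\Gam_j(\mathbb U_{k_j})\le C\sqrt J\,2^{-J/2}\qquad(J\ge1). \tag{13}
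$$

Taking $v=0$ in (12) gives $\mathrm E\{\Psi_{\hat\jmath}(F)-D\}\le Cn^{-1/2}$. Since $\Psi_{\hat\jmath}(\mathbb F^*)\le\Psi_{\hat\jmath}(F)+\|\mathbb F^*-F\|$, part (b) follows from (6) and Markov's inequality, as in Theorem 1.

(c) As $D$ is Lipschitz, the limit defining $\lambda$ is uniform on compact sets of functions $g$. It is also unaffected by perturbations of the direction that vanish in supremum norm. So, for fixed $j$, Donsker's theorem gives
$$
\sqrt{k_j}\,\{D(H_{j,g})-D\}=\lambda(\mathbb U_{k_j})+\lambda(g)+o_{\rm P}(1)
$$
uniformly on $\mathcal V_j$. The leading terms are affine in $g$. Least-squares projection on a fixed cube is bounded in supremum norm, so $\sqrt{k_j}\,\eta_j\to0$ in probability. Thus $\hat\jmath\to\infty$ and $N/n\to1$ in probability, where now $N=n-k_{\hat\jmath}$.

Write $\mathbb F^*=F+N^{-1/2}v^*\circ F$, where $v^*$ is the Dirichlet-weighted uniform empirical process of the last $N$ observations. Given the pilot sample, its law depends only on $N$. It converges weakly to a process with continuous paths (Lo, 1987).

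Take $v=v^*$ in (12). The first two terms of $\Gamma_{\hat\jmath}(v^*)$ tend to zero in probability, and the third is at most $\Gamma_{\hat\jmath}(\mathbb U_{k_{\hat\jmath}})$. By (13), the whole right side of (12) is $o_{\rm P}(1)$. Using differentiability again,
$$
\sqrt N\{\Psi_{\hat\jmath}(\mathbb F^*)+RW-D\}=\lambda(v^*)+o_{\rm P}(1)
=\sqrt N\,\bar f_F+\sqrt N\sum_iV_i(f_F(X_i)-\bar f_F)+o_{\rm P}(1),
$$
where the sum and the mean $\bar f_F$ are over the last $N$ observations.

The function $f_F$ is bounded. So the conditional law of the second term on the right converges in probability to $N(0,\sigma_F^2)$. Taking conditional $(1-\alpha)$-quantiles gives
$$\sqrt N(\epsilon_n^\circ-D)=\sqrt N\,\bar f_F+z_{1-\alpha}\sigma_F+o_{\rm P}(1).$$
Finally, $n^{-1/2}\sum_{i\le k_{\hat\jmath}}f_F(X_i)\to0$ in probability, by Kolmogorov's maximal inequality. This proves (5).

Only the Lipschitz property of $D$ was used. A Lipschitz functional on distributions extends to all functions with the same constant, which gives the last assertion. $\square$

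*Proof of Proposition 1.* We have $F_v=\psi\circ F_0$, where $\psi$ is a homeomorphism of $[0,1]$ whose derivative is bounded away from $0$ and $\infty$. Put $y_i=\sin(\pi iF_0)$. By the theorems of Rademacher and Fubini, for almost every $v$ and every $k$, the restriction of $D$ to $F_v+\operatorname{span}(y_1,\dots,y_k)$ is differentiable at $F_v$.

(a) The span of the $y_i$ is uniformly dense in the set of functions $g\circ F_v$ with $g$ continuous and vanishing at $0$ and $1$. The Lipschitz property extends the linear derivative to all of them.

(b) Apply (8) to $\pm ty_i$ and let $t\downarrow0$. This shows that $\ell(y_i)$ equals the derivative of $D$ in the direction $y_i$, for every $\ell\in\mathcal L_{F_v}$. Now
$$\ell(y_i)=\pi i\int f_\ell\cos(\pi iF_0)\,\mathrm dF_0 .$$
By completeness of the cosine system, any two of the $f_\ell$ differ by a constant. Both are centred under $F_v$, so they coincide. $\square$

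## References

Aronszajn, N. (1976). Differentiability of Lipschitzian mappings between Banach spaces. *Studia Math.* 57.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Baíllo, A. and Cárcamo, J. (2024). Bootstrap tests for almost goodness-of-fit. arXiv:2410.20918.

Baringhaus, L. and Henze, N. (2017). Cramér–von Mises distance: probabilistic interpretation, confidence intervals, and neighbourhood-of-model validation. *J. Nonparametr. Stat.* 29.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Dawid, A. P. (1984). Statistical theory: the prequential approach. *J. R. Stat. Soc. A* 147.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14.

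Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55.

Liu, X. and Gandy, A. (2026). Kernel tests of equivalence. arXiv:2603.10886.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* 15.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Luedtke, A. R. and van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *J. Amer. Statist. Assoc.* 113.

Mankiewicz, P. (1973). On the differentiability of Lipschitz mappings in Fréchet spaces. *Studia Math.* 45.

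Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Munk, A. and Czado, C. (1998). Nonparametric validation of similar distributions and assessment of goodness of fit. *J. R. Stat. Soc. B* 60.

Romano, J. P. (2005). Optimal testing of equivalence hypotheses. *Ann. Statist.* 33.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv preprint.

Zajíček, L. (1983). Differentiability of the distance function and points of multi-valuedness of the metric projection in Banach space. *Czechoslovak Math. J.* 33.

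Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *J. R. Stat. Soc. B* 81.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
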